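# Exact Active Learning Cost-Performance Tradeoffs for Ranked Posteriors and the Planted Bisection Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian active learning, a learner queries the labels of $M$ out of $N$ items and then classifies the rest. Jamali, Tulino, Llorca and Erkip described the optimal policy by a recursion of exponential size and enclosed its performance between Rényi entropy bounds. We find the optimum itself in two models with two classes of known sizes.

In the first, the posterior respects a ranking of the items, as it does for conditionally independent features. We prove a non-asymptotic lower bound on the error of every policy, and show that querying at the decision boundary meets it with equality at every budget. Matching this optimum in $R$ rounds takes $(1+1/R)M+O(1)$ queries in the worst case.

The second is the planted bisection model with logarithmic degrees, below the exact recovery threshold. As $N\to\infty$, the optimal sequential and batch tradeoffs approach the distribution functions of $X+Y$ and $2\max(X,Y)$, for explicit i.i.d. variables $X,Y$. Outside one critical curve of parameters, sequential querying either halves the budget in the small-error limit or squares the error probability up to a constant factor.

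## I. Introduction

When labels are expensive, the basic question is how much classification accuracy a given number of them can buy. Jamali, Tulino, Llorca and Erkip [1] posed this question for a general Bayesian model. Their optimal policy looks ahead over all future queries and answers, so they estimated its performance through the ordered posterior probabilities and their Rényi entropies. Their lower bounds are proved with batch policies, and their upper bounds would hold even if arbitrary questions about the labels were allowed. This leaves open where the optimum lies between the bounds, and how much of it is due to sequential querying.

Earlier work on optimal querying falls into two groups: (i) non-asymptotic results for a given prior, and (ii) asymptotic results for random graphs.

In the first group, optimal decision trees are NP-hard to construct [2], and greedy rules have approximation guarantees [3], [4]. Exact optimality is known in special cases, such as entropy loss with arbitrary subset questions [5]. The closest result to ours concerns $k$-out-of-$n$ systems [6], [7], where, with equal costs, it is optimal to test the $k$-th most reliable component. There the components are independent, and the goal is to decide at least expected cost whether $k$ of them work. Here the count is known, and the goal is to locate the items within a hard budget. Querying near the decision boundary is itself a classical heuristic [8].

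In the second group, the exact recovery threshold of the stochastic block model (SBM) was found in [9], [10]. Below it, and for independent labels, Gadde et al. [11] gave a necessary budget and a sufficient batch budget with different exponents. Basu et al. [12] showed gains from adaptivity for a different oracle, which reveals edges rather than labels.

In this work, we consider *two classes of known sizes* and provide:

1. the exact optimal policy and tradeoff, at every $N$ and $M$, for all posteriors that respect a ranking of the items (Theorem 1);
2. for the same posteriors, the worst-case cost of using few rounds, up to an additive constant (Theorem 2);
3. the limiting sequential and batch tradeoffs in the planted SBM with logarithmic degrees, below the exact recovery threshold (Theorem 3).

The last result shows that, in this SBM, no bound proved through batch policies can be tight at all budgets.

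## II. Bayesian Classification Setup

Consider $N$ items with random labels $\mathbf L\in\{0,1\}^N$, an observation $\mathbf e$, and a known posterior $f(\boldsymbol\ell|\mathbf e)$. A *policy* with budget $M$ queries at most $M$ labels, each choice depending on $\mathbf e$ and the earlier answers, and then estimates $\mathbf L$. A *batch* policy chooses all its queries before seeing any answer. Randomization does not improve either kind of policy.

We write $P_c^{\rm opt}(M|\mathbf e)$ and $P_c^{\rm bat}(M|\mathbf e)$ for the largest probabilities of classifying all items correctly, over all policies and over batch policies. If $f_{(1)}\ge f_{(2)}\ge\cdots$ are the ordered posterior probabilities, then [1, Theorem 4] gives

$$\sum_{i\le\Gamma}f_{(i)}\le P_c^{\rm opt}(M|\mathbf e)\le\sum_{i\le 2^M}f_{(i)},\tag{1}$$

where $\Gamma$ is the largest number of leading label vectors that one batch of $M$ queries can separate. The left side is therefore at most $P_c^{\rm bat}(M|\mathbf e)$.

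**Definition 1.** A posterior is *ranked* if it is supported on the vectors with exactly $K$ ones, for some $K$, and the items can be numbered so that the following holds: whenever $i<j$, $\ell_i=0$ and $\ell_j=1$, exchanging $\ell_i$ and $\ell_j$ does not decrease $f(\boldsymbol\ell|\mathbf e)$.

We always use such a numbering. The condition is monotonicity under transpositions, as in [13].

For example, suppose that class 1 is a uniformly random set of $K$ items and that the features are independent given the labels, with likelihood ratios $w_1\ge\dots\ge w_N>0$. Then the posterior is ranked, since

$$f(\boldsymbol\ell|\mathbf e)\propto\mathbf 1\Big\{\sum_i\ell_i=K\Big\}\prod_iw_i^{\ell_i}.\tag{2}$$

Mixtures of ranked posteriors with the same order and the same $K$ are ranked. This covers scalar scores whose likelihood ratio is an unknown increasing function. Conditioning a ranked posterior on some labels leaves a ranked posterior on the other items.

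## III. Optimal Semi-Supervised Classifier

Fix integer tolerances $r_0,r_1\ge0$. An estimate is *successful* if it misclassifies at most $r_0$ items of class 0 and at most $r_1$ items of class 1. Correct classification is the case $r_0=r_1=0$.

**Definition 2.** Let $i_0(\boldsymbol\ell)$ be the position of the $(r_0+1)$-th zero from the left, or $+\infty$ if there is none. Let $i_1(\boldsymbol\ell)$ be the position of the $(r_1+1)$-th one from the right, or $-\infty$ if there is none. The *overlap width* is

$$W(\boldsymbol\ell)=[\,i_1(\boldsymbol\ell)-i_0(\boldsymbol\ell)\,]^+.$$

With zero tolerances, $W$ is the distance from the first zero to the last one, and it vanishes for the sorted vector.

Put $T=K+r_0-r_1$. The *threshold classifier* assigns label 1 to the items $i\le T$ and label 0 to the others.

**Proposition 1.** For any vector with $K$ ones, the threshold classifier is successful if and only if $W=0$. If $W>0$, then $i_0\le T<i_1$. Under a ranked posterior, no estimate has a larger probability of success.

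*Proof:* See Appendix A.

After some queries, we keep the revealed labels and apply this classifier to the unlabeled items, with $K$ replaced by the number of ones among them.

## IV. Optimal Active Learning Policy

### A. Sequential Queries

The *boundary policy* repeats the following step. If $K'$ ones remain among the $N'$ unlabeled items, it queries the unlabeled item of rank $T'=K'+r_0-r_1$. It stops when the budget is spent or $T'\notin(0,N')$, and then applies the threshold classifier.

Equivalently, it starts at item $T$ and grows an interval of queried items. *After seeing a 1 it extends the interval to the left, and after seeing a 0 it extends it to the right.*

**Theorem 1.** Fix $N$, $K$, the tolerances, and a budget $M\ge0$.

(a) The boundary policy is successful on every vector with $K$ ones and $W\le M$.

(b) If the posterior is ranked, every policy with budget $M$ fails with probability at least $\Pr\{W(\mathbf L)>M\,|\,\mathbf e\}$.

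Hence the boundary policy is optimal for every ranked posterior. In particular, with $r_0=r_1=0$,

$$P_c^{\rm opt}(M|\mathbf e)=\Pr\{W(\mathbf L)\le M\,|\,\mathbf e\}.\tag{3}$$

*Proof:* See Appendix B.

**Remark 1.** The policy needs neither lookahead nor the values of the posterior, and it is the same for all $r_0=r_1$. It therefore minimizes, simultaneously for all budgets, the expectation of every nondecreasing function of the larger of the two error counts. This includes the binary loss. Among estimates with the correct class sizes, it also includes the Hamming loss.

**Remark 2.** For (2), we can sum (3) over the positions $i$ of the first zero and $j$ of the last one. This gives the active learning gain of [1] in a form computable in polynomial time:

$$\frac{P_c^{\rm opt}(M|\mathbf e)}{f_{(1)}}=1+\sum_{\substack{i\le K<j\\ j-i\le M}}\frac{w_j\,\mathsf e_{K-i}(w_{i+1},\dots,w_{j-1})}{w_iw_{i+1}\cdots w_K},$$

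where $\mathsf e_k$ is the elementary symmetric polynomial of degree $k$.

### B. Queries in Rounds

An *$R$-round policy* submits at most $R$ batches. The content and size of each batch may depend on earlier answers, and the budget limits the total number of queries.

**Theorem 2.** Let $M\ge2$ and $R\ge1$.

(a) For every ranked posterior and all tolerances, an $R$-round policy with budget $M+\lceil M/R\rceil$ attains the optimal success probability of $M$ sequential queries.

(b) There is a ranked posterior on $2M$ items with $P_c^{\rm opt}(M|\mathbf e)=1$ for which every $R$-round policy that is correct with probability one needs budget at least $M+(M-1)/R-3$.

*Proof:* See Appendix C.

## V. Information-Theoretic Limits in the Planted SBM

Let $N=2n$, and let the labels be uniform among the vectors with $n$ ones. The observation is a graph $G$ whose edges are independent given the labels. They have probability $q_{\rm in}=a\log N/N$ within classes and $q_{\rm out}=b\log N/N$ across classes, for fixed $a>b>0$. Throughout this section, we assume

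$$\eta=(\sqrt a-\sqrt b)/\sqrt2<1,$$

so that exact recovery without queries is impossible [9], [10]. This posterior is in general not ranked, but we show that the part of it that decides success is close to (2).

### A. Active Learning Cost-Performance Tradeoff

Let $\rho=a/b$, and let $\xi$ be the difference of independent Poisson variables with means $\frac a2\log N$ and $\frac b2\log N$. For integers $t\ge0$ and real $m\ge0$, define

$$\epsilon_t=\frac1{1+\rho^t},\qquad m_t=n\Pr\{|\xi|\le t\},\qquad \Lambda(m)=\sum_{t\ge0}(\epsilon_t-\epsilon_{t+1})[m_t-m]^+.$$

Let $X,Y\in[0,n]$ be independent, each with distribution function $e^{-\Lambda(m)}$. Informally, they are the distances from the middle of a ranking of the nodes to the farthest misplaced node on each side.

**Theorem 3.** In the planted SBM with fixed $a>b>0$ and $\eta<1$, as $N\to\infty$,

$$\max_{0\le M\le N}\big|P_c^{\rm opt}(M|G)-\Pr\{X+Y\le M\}\big|\to0,$$

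$$\max_{0\le M\le N}\big|P_c^{\rm bat}(M|G)-\Pr\{2\max(X,Y)\le M\}\big|\to0$$

in probability. Both curves are attained up to $o(1)$ in polynomial time, the first by running the boundary policy on a spectral ranking of the nodes.

*Proof:* See Appendix D.

**Remark 3.** A batch policy must divide its budget between the two sides in advance. A sequential policy uses the known class sizes to learn which side still hides an error. It does as well as if it had been told $X$ and $Y$ before dividing the budget.

### B. The Value of Sequential Querying

Define

$$D(s)=\frac{a+b-a^{1-s}b^s-a^sb^{1-s}}2,\qquad\theta=\min_{s>0}\frac{1-D(s)}s,\qquad\kappa=\frac{a-b}2\log\rho.$$

Let $P_e^{\rm opt}(M)=1-\mathbb E[P_c^{\rm opt}(M|G)]$, and let $M_\delta^{\rm opt}$ be the least budget with $P_e^{\rm opt}(M)\le\delta$. Define $P_e^{\rm bat}$ and $M_\delta^{\rm bat}$ in the same way.

**Corollary 1.** Under the assumptions of Theorem 3, the following hold.

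(a) If $\kappa>1$, then $1-\eta^2<\theta<1$ and $M_\delta^{\rm opt}=N^{\theta+o(1)}$ for each fixed $\delta\in(0,1)$. Moreover,

$$\lim_{\delta\to0}\limsup_{N\to\infty}\big|M_\delta^{\rm bat}/M_\delta^{\rm opt}-2\big|=0.$$

(b) If $\kappa<1$, then $\theta<1$ and $M_\delta^{\rm opt}=N-N^{\theta+o(1)}$ for each fixed $\delta\in(0,1)$. Moreover, for a constant $C=C(a,b)$ and uniformly in $M$,

$$\tfrac14P_e^{\rm bat}(M)^2-o(1)\le P_e^{\rm opt}(M)\le C\,P_e^{\rm bat}(M)^2+o(1).$$

(c) For each $\gamma>0$, the right side of (1) tends to one in probability if $M\ge N^{1-\eta^2+\gamma}$. Also, $\sum_{i\le2N}f_{(i)}\to0$ in probability.

*Proof:* See Appendix E.

**Remark 4.** For two symmetric classes, the Rényi lower bound of [1, Theorem 3] is at most the sum of the $2M$ largest posteriors. By (c), it vanishes asymptotically at every budget. The Rényi upper bound of [1, Theorem 2] is at least the right side of (1), by Hölder's inequality. For $\kappa\ne1$, it thus becomes trivial at budgets polynomially smaller than those actually needed. Part (a) also shows that the worst-case factor two for a single batch in Theorem 2 reappears in typical graphs.

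## VI. Numerical Examples

The table evaluates the exponents for the three parameter pairs of [1] and for one pair with $\kappa<1$.

| $(a,b)$ | $\kappa$ | $1-\eta^2$ | $\theta$ | Gain over one batch |
|---|---|---|---|---|
| $(2,0.25)$ | 1.82 | 0.58 | 0.90 | budget halved |
| $(2,0.15)$ | 2.40 | 0.47 | 0.78 | budget halved |
| $(3,0.15)$ | 4.27 | 0.10 | 0.19 | budget halved |
| $(2,1)$ | 0.35 | 0.91 | 0.84 | error squared |

The last column is meant in the sense of Corollary 1. In the first row, the upper bound in (1) is near one from about $N^{0.58}$ queries, while about $N^{0.90}$ are needed. In the last row, all but about $N^{0.84}$ labels must be queried. These are large-$N$ statements for exactly equal classes, so they do not conflict with the simulations at $N=15$ in [1].

## Appendix A: Proof of Proposition 1

If $T\le0$, then $K\le r_1$, and if $T\ge N$, then $N-K\le r_0$. In both cases $W=0$ and the classifier always succeeds. Assume now $0<T<N$.

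For any estimate with $T$ ones, the number of misclassified zeros minus the number of misclassified ones is $T-K=r_0-r_1$. The two tolerance conditions are therefore equivalent. For the threshold classifier, they read $i_0>T$ and $i_1\le T$. So either $i_1\le T<i_0$ and it succeeds, or $i_0\le T<i_1$ and it fails.

For optimality, we may assume that the estimate has $T$ ones. Indeed, adding ones until there are $T$ does not increase the number of misclassified ones, so it preserves success by the equivalence above. Removing ones is symmetric.

Suppose that the estimate has a zero at $i$ and a one at $j>i$, and exchange them. A vector on which only the old estimate succeeds has $\ell_i=0$ and $\ell_j=1$. Exchanging these two labels gives, injectively, a vector that is at least as likely and on which only the new estimate succeeds. The success probability thus does not decrease, and repeated exchanges lead to the threshold classifier. This is the usual shifting argument [14]. ∎

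## Appendix B: Proof of Theorem 1

Write $\boldsymbol\ell\setminus j$ for the vector with entry $j$ deleted.

**Part (a).** After a deletion, the role of $i_0$ stays with the same item or passes to the right. The role of $i_1$ stays or passes to the left. Hence a deletion never increases $W$.

If $W>0$, the policy queries item $T$, and $i_0\le T<i_1$ by Proposition 1. If $i_0<T$, both roles stay and their distance drops by one. If $i_0=T$, that role passes to the right and $W$ drops by at least one. Thus $W\le M$ implies that the unlabeled items have width zero at the end, and Proposition 1 applies.

**Part (b).** We use induction on $M$, for all $N$ and $K$ at once. The case $M=0$ is Proposition 1. Let $M\ge1$, and let the first query be $j$. We may assume that the estimate agrees with the revealed label. Applying the induction hypothesis after each answer bounds the success probability by $f(\mathcal A|\mathbf e)$, where

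$$\mathcal A=\{\boldsymbol\ell:W(\boldsymbol\ell\setminus j)\le M-1\}.$$

Let $\mathcal B=\{\boldsymbol\ell:W(\boldsymbol\ell)\le M\}$. It suffices to construct an injection from $\mathcal A\setminus\mathcal B$ to $\mathcal B\setminus\mathcal A$ that does not decrease $f$.

Take $\boldsymbol\ell\in\mathcal A\setminus\mathcal B$, so that $i_1-i_0\ge M+1$. If both items kept their roles after deleting $j$, the new width would be at least $M$. So one of two cases holds.

*Case 1: $\ell_j=0$ and $j\le i_0$.* Put $k=i_1-M$, so that $i_0<k<i_1$. There is no zero in $(i_0,k]$. Otherwise the first such zero would take the role of $i_0$ in $\boldsymbol\ell\setminus j$, giving $W(\boldsymbol\ell\setminus j)\ge M$.

In particular, $\ell_k=1$. Let $\boldsymbol\ell'$ be obtained by exchanging entries $j$ and $k$. Since the posterior is ranked, $f(\boldsymbol\ell'|\mathbf e)\ge f(\boldsymbol\ell|\mathbf e)$.

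The vector $\boldsymbol\ell'$ has exactly $r_0$ zeros before position $k$, and it is unchanged from position $i_1$ onward. Hence $i_0(\boldsymbol\ell')=k$, $i_1(\boldsymbol\ell')=i_1$ and $W(\boldsymbol\ell')=M$. Its entry $j$ is a one to the left of $k$, so deleting that entry leaves the width equal to $M$. Therefore $\boldsymbol\ell'\in\mathcal B\setminus\mathcal A$. We recover $\boldsymbol\ell$ by exchanging entries $j$ and $i_0(\boldsymbol\ell')$.

*Case 2: $\ell_j=1$ and $j\ge i_1$.* Symmetrically, exchange entries $j$ and $i_0+M$.

The images satisfy $j<i_0(\boldsymbol\ell')$ in Case 1 and $j>i_1(\boldsymbol\ell')$ in Case 2. The two sets of images are thus disjoint, and the map is injective. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** Let $m=\lceil M/R\rceil$. We simulate the boundary policy, whose interval is initially empty and lies between $T$ and $T+1$. Suppose that $j$ steps remain at the start of a round, and put $m'=\min(m,j)$. Query the unlabeled items among the $m'$ nearest on each side of the simulated interval. Then simulate until the policy stops or requests an unknown label.

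Every round but the last makes at least $m$ steps, so $R$ rounds suffice. The labeled interval overhangs the simulated one by at most $m$ items on each side. At the start of each round, one overhang is empty. After the queries of that round, the total is therefore at most $(M-j)+m'+m\le M+m$.

**Part (b).** Take $N=2M$, $K=M$, zero tolerances, and the uniform posterior on $\{W\le M\}$. It is ranked, because the exchanges of Definition 1 do not increase $W$. Theorem 1 gives $P_c^{\rm opt}(M|\mathbf e)=1$.

Index each half outward from the middle. Describe a vector by the set $I$ of zeros in the left half and the set $J$ of ones in the right half. The support consists of the sorted vector and the pairs with $|I|=|J|$ and $\max I+\max J\le M+1$.

Consider an always correct $R$-round policy with budget $M'$, and answer its queries as if $I=\{1\}$ and $J=\emptyset$. Let $b_k$ be the number of right-half items queried in the first $k$ rounds.

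Suppose $b_k\le M-2$, and let $j<j'\le b_k+2$ be the first two unqueried right-half indices. Both $(\{1\},\{j\})$ and $(\{1\},\{j'\})$ agree with the answers, so there must be a round $k+1$. The vectors $(\{1,i\},\{j,j'\})$, for unqueried $i\in[2,M-1-b_k]$, also agree with the answers and lie in the support.

If such vectors exist, separating them requires, on one of them, that all but at most one index of that range be queried. If none exist, the whole range has already been queried. In either case, some vector in the support leads to the same round $k+1$ and to at least $M-3-b_k$ left-half queries. Hence

$$b_{k+1}-b_k\le M'-M+3.$$

Since $b_0=0$ and $b_k\ge M-1$ for some $k\le R$, we get $R(M'-M+3)\ge M-1$. ∎

## Appendix D: Proof of Theorem 3

We write $x_v=2L_v-1$ and $\Delta=\log^2N$. Constants depend only on $a,b$, and "w.h.p." means with probability $1-o(1)$. For any $y\in\{\pm1\}^N$, the likelihood is

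$$\Pr\{G|y\}=C(G)\exp\Big(\frac\beta2\sum_{uv\in G}y_uy_v-\beta'\Big(\sum_vy_v\Big)^2\Big),\tag{4}$$

where

$$\beta=\log\frac{q_{\rm in}(1-q_{\rm out})}{q_{\rm out}(1-q_{\rm in})},\qquad\beta'=\frac14\log\frac{1-q_{\rm out}}{1-q_{\rm in}}.$$

Both $\beta-\log\rho$ and $\beta'$ are $O(\log N/N)$.

### 1) The law of $\xi$

The sequence $p_t=\Pr\{\xi=t\}$ is log-concave. It is proportional to $\rho^{t/2}I_{|t|}(\sqrt{ab}\log N)$, where $I_t$ is the modified Bessel function. The relations $I_{t+1}\le I_t$ and $I_t(y)-I_{t+2}(y)=2(t+1)I_{t+1}(y)/y$ give, for $t\ge0$,

$$p_{-t}=\rho^{-t}p_t,\qquad\sqrt\rho\le\frac{p_{-t}}{p_{-t-1}}\le\sqrt\rho\Big(1+\frac{2(t+1)}{\sqrt{ab}\log N}\Big).\tag{5}$$

In particular, $\Pr\{\xi\le-t\}\asymp p_{-t}$. The function $\Lambda$ is convex, with slope $-\epsilon_t$ on $(m_{t-1},m_t)$. By (5), $\Lambda(m_t)=n\Pr\{\xi<-t\}$.

Since $\mathbb E\rho^{-s\xi}=N^{-D(s)}$, Cramér's theorem gives, for $y\ge0$,

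$$\Pr\{\xi\le-y\log_\rho N\}=N^{-J(y)+o(1)},\qquad J(y)=\max_{s>0}\,[sy+D(s)].$$

Here $J$ is strictly increasing, $J(0)=\eta^2<1$ and $J(\theta)=1$. Thus $\theta>0$ and $np_0=N^{1-\eta^2+o(1)}$.

Let $\tau$ be the largest integer with $np_{-\tau}\ge1$. Then $\rho^\tau=N^{\theta+o(1)}$ and $np_{-\tau}\asymp1$. Set

$$h=\lfloor\sqrt{\log N}\rfloor,\qquad t_0=\tau-2h,\qquad\nu=\lceil\rho^{t_0}\log^6N\rceil.$$

By (5), for every fixed $C$,

$$\rho^{t_0}=N^{\theta+o(1)},\qquad n\Pr\{\xi\le-t_0+C\}=N^{o(1)},\qquad\Lambda(m_{\tau-h})\to\infty.\tag{6}$$

Shifts of order $\nu$ are negligible, because

$$\sup_m\Pr\{m\le X\le m+2\nu\}\le e^{-\Lambda(m_{\tau-h})}+2\nu\rho^{-(\tau-h)}\to0.\tag{7}$$

### 2) Ranking the nodes

Add independent loops with probability $q_{\rm in}$. Let $\mathbf A$ be the resulting adjacency matrix, and let $\mathbf u$ be a unit eigenvector for its second largest eigenvalue. We use the following result of Abbe, Fan, Wang and Zhong [15, Theorem 1.1 and Section 3.2]. For all fixed $a>b>0$, w.h.p.

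$$\min_\pm\Big\|\sqrt N\,\mathbf u\pm\frac{2\mathbf Ax}{(a-b)\log N}\Big\|_\infty=o(1).\tag{8}$$

The loops play no further role. Let $\tilde x=\operatorname{sign}(\mathbf u)$ and $\sigma_v=\sum_{u\sim v}\tilde x_u$. Rank the nodes other than node 1 by decreasing $\sigma_v$, breaking ties by index. If $\tilde x_1\ne x_1$, negate $\tilde x$ and $\sigma$, and reverse the ranking. For a policy, this step costs one query.

Define the *margin* $\mu_v=x_v\sum_{u\sim v}x_u$ and the set $B=\{v:\mu_v\le\frac{a-b}4\log N\}$. Call a node *exposed* if it has a neighbor in $B$. The idea of confining errors to a sparse set of low-margin nodes comes from [10], [11].

**Lemma 1.** There are constants $C_0$ and $c$, with $0<10c<\min(\theta,1-\eta^2)$, such that the following holds w.h.p. All degrees are at most $\Delta$, $\tilde x=x$ outside $B$, and $|x_v\sigma_v-\mu_v|\le2C_0$ for all $v$. Moreover, for all $|t|\le\Delta$ and $y=\pm1$,

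$$\#\{v\text{ exposed}:|\mu_v-t|\le2C_0\}\le N^{-3c}np_t,\tag{9}$$

$$\big|\#\{v:x_v=y,\ x_v\sigma_v=t\}-np_t\big|\le N^{-2c}np_t+N^{3c}.\tag{10}$$

*Proof:* Condition on $x$. Chernoff bounds give the degree bound. They also give a constant $c_0>0$ with $\Pr\{\mu_v\le\frac{a-b}4\log N+C\}\le N^{-c_0}$ for every fixed $C$ and large $N$. Choose $c$ so that also $10c<c_0$. W.h.p. $1\notin B$, and then (8) gives $\tilde x=x$ outside $B$.

For fixed nodes $v,u_1,\dots,u_k$, the margins of the $u_i$ become independent once the pairs among these nodes are omitted. So the probability that some node has $k$ neighbors in $B$ is at most $N(aN^{-c_0}\log N)^k$. This vanishes for fixed $k>1/c_0$, which supplies $C_0$.

Compare binomial and Poisson probabilities at values up to $\Delta$. This shows that a margin, even with one pair omitted, equals $t$ with probability $(1+O(N^{-1/2}))p_t+O(N^{-10})$. By (5), $p_{t+O(1)}\le N^{o(1)}p_t$ for $|t|\le\Delta$.

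Two margins $\mu_u,\mu_v$ are independent given the status of the pair $uv$. A union bound over $u$ therefore bounds the mean of the count in (9) by $N^{-c_0+o(1)}np_t+O(N^{-8})$. Markov's inequality for this integer count, with a union bound over $t$, proves (9).

The same conditional independence bounds the covariance of $\mathbf 1\{\mu_u=t\}$ and $\mathbf 1\{\mu_v=t\}$ by $N^{-1+o(1)}p_t^2+O(N^{-10})$. Hence $\#\{v:x_v=y,\mu_v=t\}$ has variance at most $N^{o(1)}(np_t+1)$. By Chebyshev's inequality, w.h.p. all these counts are within $N^{o(1)}\sqrt{np_t+1}$ of their means. This deviation is at most $\frac12N^{-2c}np_t+N^{2c+o(1)}$. Finally, $x_v\sigma_v=\mu_v$ for unexposed $v$, so (9) yields (10). ∎

### 3) Reduction to a ranked posterior

Let $Z$ be a uniformly random set of $z=\lfloor N^c\rfloor$ nodes $v\ne1$ with $\sigma_v=0$. W.h.p. there are enough such nodes; otherwise take $Z=\emptyset$. Let $U$ consist of the nodes $v\ne1$ that have $|\sigma_v|\ge t_0$ and no neighbor in $Z$. Split $U$ into $U_+$ and $U_-$ by the sign of $\sigma_v$.

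Let $\mathcal I$ consist of $G$, the loops, $Z$, and all labels outside $U\cup Z$. Given $G$, the sets $U$ and $Z$ depend on the labels only through $x_1$. So the law of the remaining labels given $\mathcal I$ is proportional to (4), restricted to balanced vectors.

Define the error set $E=\{v\in U:x_v\sigma_v<0\}$, and put $d(E)=|E\cap U_+|-|E\cap U_-|$. Balance means that $Z$ contains $k_0+d(E)$ positive labels, where $k_0$ is determined by $\mathcal I$.

We compare this law with the following law $Q$, which depends on $\mathcal I$. Each $v\in U$ enters $E$ independently, with probability $\epsilon_{|\sigma_v|}$. The positive nodes of $Z$ then form a uniform subset of size $k_0+d(E)$, clipped to $[0,z]$. The purpose of $Z$ is to absorb the imbalance $d(E)$.

**Lemma 2.** The total variation distance between $\Pr\{\cdot|\mathcal I\}$ and $Q$ tends to zero in probability.

*Proof:* Let $\hat x_v=\operatorname{sign}(\sigma_v)$ on $U$, and $\hat x_v=x_v$ outside $U\cup Z$. Call $v\in U$ *regular* if $\sum_{u\sim v}\hat x_u=\sigma_v$. Let $\mathcal E$ be the family of independent sets of $G$ consisting of at most $N^{c/4}$ regular nodes. This family is determined by $\mathcal I$. We work on the event of Lemma 1.

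*The true law concentrates on $\mathcal E$.* Nodes of $E$ have $\mu_v\le-t_0+2C_0$, so $E\subseteq B$. By (6) and Markov's inequality, $|E|\le N^{c/4}$ w.h.p. By (6) and (9),

$$\text{no node with }x_v\sigma_v\le-t_0\text{ is exposed.}\tag{11}$$

Hence $E$ is independent. Every unexposed node of $U$ is regular, because $\hat x=x=\tilde x$ on its neighbors. Thus $\Pr\{E\in\mathcal E|\mathcal I\}\to1$ in probability.

*The law $Q$ concentrates on $\mathcal E$.* By (5), $\epsilon_t(p_t+p_{-t})=p_{-t}$. So (6) and (10) give $\mathbb E_Q|E|\le N^{o(1)}$. By (9), the expected number of irregular nodes in $E$ is at most $N^{-3c+o(1)}$. The expected number of edges inside $E$ is at most $\Delta\epsilon_{t_0}\mathbb E_Q|E|=o(1)$. Hence $Q\{E\in\mathcal E\}=1-o(1)$.

*The two laws are nearly proportional on $\mathcal E$.* Among the nodes with $\sigma_v=0$, a fraction $O(N^{-3c})$ are exposed and a fraction $\frac12+O(N^{-2c})$ are positive. So w.h.p. no node of $Z$ is exposed, and $k_0=z/2+O(N^{2c/3})$.

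All nodes of $Z$ then have margin zero. It follows that $Z\subseteq B$ and that $Z$ is independent. The neighbors of each node of $Z$ have revealed labels that sum to zero, so the labels on $Z$ do not affect the edge sum in (4).

Each balanced configuration with $E=F\in\mathcal E$ therefore has conditional probability proportional to

$$e^{-\beta\sum_{v\in F}|\sigma_v|}=(1+o(1))\,\rho^{-\sum_{v\in F}|\sigma_v|}.$$

Its probability under $Q$ is proportional to $\rho^{-\sum_{v\in F}|\sigma_v|}/\binom z{k_0+d(F)}$. Over $\mathcal E$, this binomial coefficient varies by a factor $1+O(N^{c/4+2c/3-c})=1+o(1)$. The three claims together prove the lemma. ∎

Let $A_+$ be the largest $k\le|U_+|$ such that the first $k$ nodes of $U_+$ in the ranking avoid $E$. Define $A_-$ using the last nodes of $U_-$, and put $X_\pm=n-A_\pm$. Under $Q$, these two variables are independent.

**Lemma 3.** W.h.p., $Q\{E\cap U_\pm=\emptyset\}=o(1)$ and $\sup_m|Q\{X_\pm\le m\}-\Pr\{X\le m\}|=o(1)$.

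*Proof:* By symmetry, consider $U_+$. For $t\ge t_0-1$, let $R_t=\#\{v\in U_+:\sigma_v>t\}$. We first show that

$$|R_t-(n-m_t)|\le N^{-c}np_t+N^{4c}.\tag{12}$$

This is immediate for $t\ge\Delta$. Otherwise, count the negative nodes with $\sigma_v>t$ by summing (10) over the levels $t'<-t$, all of which have $p_{t'}\le p_t$.

For the positive nodes, unimodality shows that $p_{t'}\le p_t$ either for all $t'>t$ or for all $t'\le t$. Sum (10) over that range, and in the second case subtract from the class size $n$. Each sum has $O(\Delta)$ terms, $n\Pr\{|\xi|>\Delta\}=o(1)$, and the definition of $U$ removes at most $z\Delta+1$ nodes. This proves (12).

Let $k^*=\lfloor n-m_{t_0}\rfloor$. Since $m_{t_0}-m_{t_0-1}\ge np_{t_0}\ge\rho^{t_0}$, (12) gives $|U_+|=R_{t_0-1}\ge k^*$. For $0\le k\le k^*$, the error probabilities of the first $k$ nodes of $U_+$ sum to

$$\lambda(k)=\sum_{t\ge t_0}(\epsilon_t-\epsilon_{t+1})[k-R_t]^+.$$

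Replacing $R_t$ by $n-m_t$ turns this into $\Lambda(n-k)$. By (5), (6) and (12),

$$|\lambda(k)-\Lambda(n-k)|\le\sum_{t\ge t_0}\rho^{-t}\big(N^{-c}np_t+N^{4c}\big)=o(1).$$

Each error probability is at most $\epsilon_{t_0}=o(1)$. Hence $Q\{A_+\ge k\}=e^{-\Lambda(n-k)}+o(1)$, uniformly for $k\le k^*$. Both sides are $o(1)$ at $k=k^*$ by (6), which gives the first claim. Monotonicity and (7) extend the estimate to all real $m$. ∎

### 4) Uncertain nodes must be queried

Revealing $\mathcal I$ gives away many labels. The next lemma lets us charge a successful policy for almost all of them.

**Lemma 4.** Let $0\le t=O(\log N)$. Consider the event that a policy is correct, all degrees are at most $\Delta$, and at least $\rho^t\log^5N$ nodes with $\mu_v\le t$ remain unqueried. For large $N$ and every policy, this event has probability at most $2(N+1)e^{-\log^2N}$.

*Proof:* Fix the randomness of the policy, and let $k=\lceil\log^2N\rceil$. For each $(G,x)$ in the event, choose an independent set $I$ of such unqueried nodes with

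$$|I|\ge\rho^t\log^5N/(\Delta+1)\ge k\,e^{1+\beta t}.$$

Flipping any $k$ nodes of $I$ gives a vector $y$ with $\Pr\{G|y\}\ge\frac12e^{-\beta tk}\Pr\{G|x\}$, by (4). There are at least $(|I|/k)^k$ such vectors, so their likelihoods sum to at least $\frac12e^k\Pr\{G|x\}$.

On each such $(G,y)$, the policy sees the same answers and outputs $x$. Different pairs $(G,x)$ therefore yield disjoint sets of pairs $(G,y)$. Since $\sum_{G,y}\Pr\{G|y\}=2^N$, the event has probability at most $2e^{-k}2^N/\binom Nn\le2(N+1)e^{-k}$. ∎

W.h.p., all but $z\Delta+1$ of the nodes outside $U$ have $\mu_v\le t_0+2C_0$. Therefore, uniformly over policies,

$$\Pr\{\text{correct, and more than }\nu\text{ nodes outside }U\text{ are unqueried}\}=o(1).\tag{13}$$

### 5) Converse bounds

We allow the budget $M$ to be any function of $G$.

*Sequential policies.* Outside the event in (13), a correct run makes at most $M'=M-(N-|U|)+\nu$ queries in $U$. Give the learner $\mathcal I$, the labels on $Z$, and $d(E)$, and abort it if it exceeds $M'$ queries in $U$.

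Under $Q$, its posterior on $U$ is exactly (2) with $w_v=\rho^{\sigma_v}$. By Theorem 1(b), it is correct with probability at most $Q\{W_U\le M'\}$, where $W_U$ is the overlap width on $U$ with zero tolerances. When both $U_+$ and $U_-$ contain an error,

$$W_U=|U|-A_+-A_--1=X_++X_--1-(N-|U|).$$

By Lemma 3 and (7), the bound is at most

$$Q\{X_++X_-\le M+\nu+1\}+o(1)=\Pr\{X+Y\le M\}+o(1).$$

*Batch policies.* The queried set $S$ is determined by $G$. By (13), it suffices to treat those $\mathcal I$ for which $k_\pm=|U_\pm\setminus S|$ satisfy $k_++k_-\ge N-M-\nu$.

Under $Q$, the set $E'=E\setminus S$ is independent of $E\cap S$, and the labels on $Z$ depend on $E'$ only through $d(E')$. The probability of guessing $E'$ is therefore at most

$$\sum_{j\in\mathbb Z}\max_{F:\,d(F)=j}Q\{E'=F\}\le Q\{E'=\emptyset\}\sum_{j\in\mathbb Z}\rho^{-t_0|j|}=(1+o(1))\,Q\{E'=\emptyset\}.$$

For given $k_\pm$, the last probability is largest when the unqueried nodes are the extreme ones in the ranking. By Lemma 3 and the convexity of $\Lambda$, it is at most

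$$\Pr\{X\le n-k_+\}\Pr\{X\le n-k_-\}+o(1)\le\Pr\{X\le(M+\nu)/2\}^2+o(1).$$

By (7), this equals $\Pr\{2\max(X,Y)\le M\}+o(1)$.

In both cases, Lemma 2 and (13) transfer the bound to the true law given $\mathcal I$, with a nonnegative error term of mean $o(1)$. Take the conditional expectation given $G$, and let $M(G)$ maximize the excess over the claimed curve. This proves both upper bounds uniformly in $M$.

### 6) Achievability

Both curves are $o(1)$ for $M\le1$, so let $M\ge2$. W.h.p., every node $v\ne1$ outside $U$ with $|\sigma_v|\ge t_0$ has a neighbor in $Z\subseteq B$. By (11), the sign of its score is correct. In the ranking of all $N-1$ nodes, the first $A_+$ nodes are thus positive and the last $A_-$ are negative. The overlap width is at most $[X_++X_--2]^+$.

The sequential policy queries node 1 and runs the boundary policy with budget $M-1$. Theorem 1(a), which needs no assumption on the posterior, shows that it is correct whenever $X_++X_-\le M$.

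The batch policy queries all nodes except the $\lceil(N-M)/2\rceil$ at each end of the ranking. This set does not depend on $x_1$. It labels the two ends positive and negative, and it is correct whenever $2\max(X_+,X_-)\le M$.

The exceptional events do not depend on $M$. Lemmas 2 and 3 now give both lower bounds uniformly in $M$. ∎

## Appendix E: Proof of Corollary 1

The function $D$ is concave, with $D(1)=0$, $D'(1)=-\kappa$ and maximum $\eta^2$. Hence $J(\kappa)=\kappa$. So $\theta<\kappa$ if $\kappa>1$, and $\theta>\kappa$ if $\kappa<1$.

If $\kappa\ne1$, then $s+D(s)$ is not maximized at $s=1$, so $J(1)>1$ and $\theta<1$. If $\kappa>1$, the maximizer in $J(\theta)$ has $s<1$, which gives $1<\theta+\eta^2$.

Let $\kappa\ne1$. Then $\tau$ is at distance $\Theta(\log N)$ from $\mathbb E\xi=\kappa\log_\rho N$, and $p_t=N^{-\Omega(1)}$ for $|t-\tau|\le h$. By Chebyshev's inequality, some integer within $O(\sqrt{\log N})$ of the mean has probability $N^{-o(1)}$. Log-concavity now shows that the probabilities decay geometrically from each such $t$, in the direction away from the mean.

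Put $g(m)=m$ if $\kappa>1$, and $g(m)=n-m$ if $\kappa<1$. On each piece $(m_{t-1},m_t)$ of the interval $\mathcal J=[m_{\tau-h},m_{\tau+h}]$, this decay and (5) give

$$g\asymp np_t,\qquad\Lambda\asymp np_{-t},\qquad|\Lambda'|\asymp\rho^{-t}.$$

Consequently,

$$\big|\,d\log\Lambda/d\log g\,\big|\asymp1\quad\text{on }\mathcal J.\tag{14}$$

At the two ends of $\mathcal J$, $\Lambda$ tends to infinity and to zero. At $m_\tau$, we have $\Lambda\asymp1$ and $g\asymp\rho^\tau$. Thus $g(X)/\rho^\tau$ is bounded away from zero and infinity in probability. Theorem 3 gives the stated orders of $M_\delta^{\rm opt}$.

**Part (a).** Fix $\gamma\in(0,1/2)$, and define $m$ by $2\Lambda(m)=\delta$. By (14), there are positive constants $c_\gamma,C_\gamma$, independent of $\delta$, such that for large $N$,

$$2\Lambda((1-\gamma)m)\ge(1+c_\gamma)\delta,\qquad2\Lambda((1+\gamma)m)\le(1-c_\gamma)\delta,\qquad\Lambda(\gamma m)\le C_\gamma\delta.$$

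If $X+Y>(1+2\gamma)m$, then the larger variable exceeds $(1+\gamma)m$ or both exceed $\gamma m$. For small $\delta$, it follows that

$$\Pr\{X+Y>(1+2\gamma)m\}\le(1-c_\gamma)\delta+C_\gamma^2\delta^2<\delta,$$

$$\Pr\{\max(X,Y)>(1-\gamma)m\}\ge1-e^{-(1+c_\gamma)\delta}>\delta.$$

Since $\max(X,Y)\le X+Y$, Theorem 3 places both $M_\delta^{\rm opt}$ and $M_\delta^{\rm bat}/2$ in $[(1-\gamma)m,(1+2\gamma)m+1]$ for large $N$. Letting $\gamma\to0$ proves the claim.

**Part (b).** Let $y=N-M$ and $H(y)=\Pr\{n-X<y\}$. By Theorem 3, up to additive terms $o(1)$,

$$H(y/2)\le P_e^{\rm bat}(M)\le2H(y/2),\qquad H(y/2)^2\le P_e^{\rm opt}(M)\le H(y)^2.$$

It remains to show that $H(y)\le C'H(y/2)+o(1)$ for a constant $C'$. If $n-y$ and $n-y/2$ both lie in $\mathcal J$, this follows from (14) and the concavity of $1-e^{-\lambda}$. Otherwise, (14) and the limits at the ends of $\mathcal J$ give $H(y)=o(1)$ or $H(y/2)=1-o(1)$.

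**Part (c).** By (10), w.h.p. at most $k=N^{1-\eta^2+o(1)}$ nodes have $x_v\sigma_v\le0$. The true vector then lies in a list of size at most $2(N+1)^k\le2^M$, built from $\pm\operatorname{sign}(\sigma)$ without any query. This proves the first claim.

For the second, apply Lemma 4 with $t=2C_0$ to the policy that makes no query and outputs the $i$-th most likely vector. By Lemma 1, its degree and margin conditions hold on one event of probability $1-o(1)$, common to all $i$. Therefore

$$\mathbb E\sum_{i\le2N}f_{(i)}\le o(1)+4N(N+1)e^{-\log^2N}\to0.\qquad∎$$
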